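# Exact Identification of Read-once Formulas Using Pivotal Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Goldman, Kearns and Schapire that a read-once majority formula of depth $h$ can be *exactly identified* from $O(4^h\log(n/\delta))$ uniform random examples, with their bound on the running time. The proof rests on one observation: three subformulas are the inputs of a gate exactly when agreement between any two of them makes the third irrelevant. The resulting algorithm uses a single threshold and never determines the level of a variable. Its analysis needs no formulas for the effect of hard-wiring variables. The same argument gives their theorems on NAND formulas and on random misclassification noise.

## 1 Introduction

In this paper we give a simpler proof that read-once majority formulas can be *exactly identified* from random examples. These formulas are built from three-input majority gates and negations, and use no variable twice. Suppose the target has depth at most $h$ and uses $r$ of the $n$ variables. Goldman, Kearns and Schapire [2, Theorem 3.8] showed that it can be recovered with probability $1-\delta$ from $O(4^h\log(n/\delta))$ uniform examples in time $O(4^h(r^3+n)\log(n/\delta))$. We prove this theorem in full, quoting only Hoeffding's inequality.

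The original proof computes the probability that the target outputs 1 when one, two or three variables are hard-wired. This takes four inductions [2, Lemmas 3.2 and 3.4–3.6], followed by a comparison of three ways in which a triple can lie in the tree. The value that signals a gate depends on the gate's level. The algorithm therefore finds the level of every variable, and then builds the formula level by level, with a new threshold each time.

Our method is to use a statistic that is *zero* at a gate, whatever its level. We measure how often a subformula $c$ decides the output while two others, $a$ and $b$, agree. If the three are the inputs of a gate, this never happens. If $a$ and $b$ do not enter the same gate, fixing them at worst halves the chance that $c$ decides the output. This one inequality replaces the exact formulas for pairs and triples and the comparison between them. The algorithm merges triples that pass the test, in any order, until none is left.

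The method also gives the corresponding theorem for NAND formulas, whose proof is omitted in [2]. Misclassification noise is handled there by a second algorithm, because noise obscures the levels. Here it only rescales the threshold. We do not treat the results of [2] on approximating formulas of unbounded depth.

Several ingredients come from [2]: the fixed-point distributions, the plan of finding the relevant literals and then assembling gates from below, and the union bound over subformulas of the target. The probability that a variable decides the output is also computed there [2, Section 7], for other purposes. Our Lemma 3.1 is a conditional form of the standard fact that influence equals correlation for monotone functions; see O'Donnell [9, Chapter 2]. What we add is the test for a gate and its analysis.

Statistical tests on a few variables at a time have been used to learn many related classes. Examples are the work of Kearns, Li, Pitt and Valiant [7] on read-once DNF, and of Golea, Marchand and Hancock [3] on read-once perceptron networks. Closest in spirit are Hancock and Mansour [5] and Schapire [10], who measure the influence of a variable while others are held fixed. They approximate, respectively, monotone read-$k$ DNF and read-once formulas over {AND, OR, NOT}. Malach and Shalev-Shwartz [8] learn tree circuits layer by layer from correlations, but are given the tree. Finally, for exact identification with adaptive queries, see Angluin, Hellerstein and Karpinski [1] and Hancock and Hellerstein [4].

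## 2 Preliminaries

We view the target $f$ as a rooted tree whose internal nodes are gates and whose leaves are literals on distinct variables. As in [2], no leaf is a constant. A *subformula* is the subtree at any node, leaves included. We use the same letter for a subformula and for its value on a random example. A formula with $r$ leaves has fewer than $2r$ subformulas.

The *level* of a subformula is the number of gates above it, and is at most $h$. Two subformulas are *siblings* if they are inputs of the same gate. Subformulas are *disjoint* if no two of them share a variable. Disjoint subformulas are independent under any product distribution.

At each gate above a subformula $c$, we call the inputs that do not contain $c$ the *side inputs* of $c$. The side inputs partition the leaves outside $c$, and every subformula disjoint from $c$ lies within one of them.

We write $\mathbf 1[B]$ for the indicator of an event $B$. Given $m$ labeled examples $(x,y)$ and a function $w$, we write $\langle w\rangle$ for the sample average of $y\,w(x)$. This is our estimate of $\mathbf E[fw]$. We assume $0<\delta\le 1/2$ and charge unit cost for arithmetic.

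## 3 Exact identification of majority formulas

In this section truth values are $\pm1$ and examples are uniform. Negating all three inputs of a majority gate negates its output. We may therefore assume that negations occur only at the leaves. For the same reason, negating all variables negates every subformula, so *every subformula is a fair coin*. In the language of [2], $1/2$ is a fixed point of the amplification function.

Fix a subformula $c$. Call a gate above $c$ *open* if its two side inputs differ. An open gate copies its remaining input, and a closed gate ignores it. Call $c$ *pivotal* if all gates above it are open. We begin by showing that correlations with the label measure how often this happens.

**Lemma 3.1** *Let $c$ be a subformula, and let $B$ be an event determined by the variables outside $c$. Then*
$$\mathbf E\big[f\,c\,\mathbf 1[B]\big]=\mathbf{Pr}[B\text{ and }c\text{ is pivotal}].$$

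**Proof:** Fix the variables outside $c$. This decides whether $B$ holds and whether $c$ is pivotal. If $c$ is pivotal, then $f=c$, so $fc=1$. Otherwise $f$ is now constant, so $fc$ has mean zero. ∎

The gates above $c$ are open independently, each with probability $1/2$. Taking $B$ to be the sure event, we get
$$\mathbf E[f\ell]\ge 2^{-h}\ \text{ for every leaf }\ell,\qquad \mathbf E[f\ell]\le 0\ \text{ for every other literal }\ell. \tag{1}$$
The second inequality holds because any other literal is either the negation of a leaf or independent of $f$.

Thus we can find the leaves. The next lemma is what lets us find the gates.

**Lemma 3.2** *Let $a,b,c$ be disjoint subformulas, where $a$ and $b$ are not siblings. Then*
$$\mathbf{Pr}[a=b\text{ and }c\text{ is pivotal}]\ge 2^{-h-2}.$$

**Proof:** Condition on any assignment to the variables of $a$ and $b$. The side inputs of $c$ remain independent, so the gates above $c$ are still open independently.

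A side input that contains neither $a$ nor $b$ is still a fair coin, so its gate is open with probability $1/2$. This covers every gate above $c$ except possibly one, whose side inputs $u$ and $v$ contain $a$ and $b$ respectively. Since $a$ and $b$ are not siblings, we may assume by symmetry that $u$ is not $a$ itself. Then the top gate of $u$ has two inputs that are disjoint from $a$ and from $v$. With probability $1/4$ both equal $-v$, which forces $u=-v$. So the exceptional gate is open with probability at least $1/4$.

Hence $c$ is pivotal with conditional probability at least $2^{-h-1}$. The assignments with $a=b$ have total probability $1/2$, and the lemma follows. ∎

Define the three *test functions* of a triple $\{a,b,c\}$ to be
$$a\,\mathbf 1[b=c],\qquad b\,\mathbf 1[a=c],\qquad c\,\mathbf 1[a=b].$$

**Theorem 3.3** *Let $a,b,c$ be disjoint subformulas. If they are the inputs of one gate, then $\mathbf E[fw]=0$ for all three test functions $w$. Otherwise $\mathbf E[fw]\ge 2^{-h-2}$ for at least one of them.*

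**Proof:** By Lemma 3.1, each expectation is the probability that two members of the triple agree and the third is pivotal. For the inputs of one gate this is impossible, since agreement closes the gate. In any other triple some two members are not siblings, and Lemma 3.2 applies. ∎

The main theorem now follows by estimating these expectations.

**Theorem 3.4** ([2, Theorem 3.8]) *Let $f$ be a read-once majority formula of depth at most $h$ that uses $r$ of $n$ variables. Given $h$, $n$, $\delta$ and uniform examples labeled by $f$, the algorithm of Figure 1 draws $O(4^h\log(n/\delta))$ examples. With probability at least $1-\delta$ it outputs $f$, in time $O(4^h(r^3+n)\log(n/\delta))$.*

```
IdentifyMajority(n, h, δ)
  τ ← 2^(−h−3)
  draw m = ⌈(2/τ²) ln(20n³/δ)⌉ labeled examples
  X ← { literals ℓ : ⟨ℓ⟩ > τ }
  while some triple {a,b,c} ⊆ X has ⟨w⟩ < τ for all three test functions w
    replace a, b, c in X by MAJ(a,b,c)
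  output the member of X (fail unless there is exactly one)
```

Figure 1: The algorithm for majority formulas.

**Proof:** Let $W$ consist of the $2n$ literals and the test functions of all triples of disjoint subformulas of $f$. This family does not depend on the sample, and $|W|\le 2n+(2n)^3\le 10n^3$.

Hoeffding's inequality [6] states that the average of $m$ independent random variables with values in $[-1,1]$ differs from its mean by $\tau$ or more with probability at most $2e^{-m\tau^2/2}$. By the union bound, with probability at least $1-\delta$,
$$\big|\langle w\rangle-\mathbf E[fw]\big|<\tau\quad\text{for all }w\in W. \tag{2}$$
Assume (2). An expectation that is at most $0$ then has an estimate below $\tau$, and one that is at least $2\tau=2^{-h-2}$ has an estimate above $\tau$.

By (1), $X$ starts as the set of leaves of $f$. By Theorem 3.3, three disjoint subformulas pass the test in the loop exactly when they are the inputs of a gate. So $X$ always consists of disjoint subformulas that cover the leaves. Unless $X=\{f\}$, some gate lies outside all members of $X$. A deepest such gate has its three inputs in $X$, so the loop continues. Each step shrinks $X$, and the loop therefore ends with $X=\{f\}$.

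For the running time, store the $m$ sample values of each member of $X$, so that an estimate or a merge costs $O(m)$. Finding the leaves costs $O(mn)$. The outcome of a test never changes, so each triple need be tested only once: queue it when its last member enters $X$, and skip it if a member has left by its turn. Fewer than $2r$ formulas ever enter $X$, so the loop costs $O(mr^3)$. Since $m=O(4^h\log(n/\delta))$, both bounds follow. ∎

As in [2], the time bound in terms of $r$ refers to runs on which the estimates are accurate. Every run halts in time $O(mn^3)$.

## 4 Exact identification of NAND formulas

In this section $f$ is built from two-input NAND gates and unnegated variables, and truth values are $0$ and $1$. Each variable is independently $1$ with probability $\psi=1/\phi$, where $\phi$ is the golden ratio. Since $1-\psi^2=\psi$, every subformula is $1$ with probability $\psi$ and $0$ with probability $\psi^2$.

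A gate above $c$ now has one side input, and we call the gate *open* if that input is $1$. An open gate negates its other input, and a closed gate ignores it. As before, $c$ is *pivotal* if all gates above it are open.

**Lemma 4.1** *Let $c$ be a subformula at level $t$, and let $B$ be an event determined by the variables outside $c$. Then*
$$\mathbf E\big[f\,(c-\psi)\,\mathbf 1[B]\big]=(-1)^t\,\psi^3\,\mathbf{Pr}[B\text{ and }c\text{ is pivotal}].$$

**Proof:** Fix the variables outside $c$. If $c$ is pivotal, then $f=c$ for even $t$ and $f=1-c$ for odd $t$. So $f\,(c-\psi)$ has mean $(-1)^t\psi(1-\psi)=(-1)^t\psi^3$. Otherwise $f$ is constant and the mean is zero. ∎

In particular, $|\mathbf E[f\,(x_i-\psi)]|$ is at least $\psi^{h+3}$ if $x_i$ is a leaf. It is zero for every other variable. The *test functions* of a pair $\{a,c\}$ are $(c-\psi)\mathbf 1[a=0]$ and $(a-\psi)\mathbf 1[c=0]$.

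**Theorem 4.2** *Let $a$ and $c$ be disjoint subformulas. If they are siblings, then $\mathbf E[fw]=0$ for both test functions $w$. Otherwise $|\mathbf E[fw]|\ge\psi^{h+6}$ for at least one of them.*

**Proof:** A subformula is not pivotal when its sibling is $0$, so Lemma 4.1 gives the first claim.

For the second, let $c$ have level $t$, and assume by symmetry that $a$ has level at least $t$. The only side input of $c$ that is this deep is its sibling. So $a$ lies strictly inside some side input $u$, and the top gate of $u$ has an input $a'$ disjoint from $a$. With probability $\psi^2\psi^2\psi^{t-1}\ge\psi^{h+3}$, we have $a=a'=0$ and the other $t-1$ side inputs are all $1$. Then $u=1$ as well, so $a=0$ and $c$ is pivotal. Now apply Lemma 4.1. ∎

**Theorem 4.3** ([2, Theorem 4.6]) *Under this distribution, a read-once positive NAND formula of depth at most $h$ that uses $r$ of $n$ variables can be exactly identified with probability at least $1-\delta$, from $O(\phi^{2h}\log(n/\delta))$ examples and in time $O(\phi^{2h}(r^2+n)\log(n/\delta))$.*

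**Proof:** In Figure 1, take $\tau=\psi^{h+6}/2$. Start with the variables for which $|\langle x_i-\psi\rangle|>\tau$. Replace a pair by its NAND whenever $|\langle w\rangle|<\tau$ for both of its test functions.

Let $W$ consist of the functions $x_i-\psi$ and the test functions of all pairs of disjoint subformulas. Then (2) again holds with probability at least $1-\delta$. Given (2), Lemma 4.1 and Theorem 4.2 show that $X$ starts as the set of leaves and that exactly the sibling pairs pass the test. As in Theorem 3.4, the loop ends with $X=\{f\}$, now after $O(n+r^2)$ estimates. ∎

## 5 Handling noisy labels

Suppose that each label is flipped independently, with unknown probability $\eta_0$ when $f$ is false and $\eta_1$ when $f$ is true. The learner knows only a number $\rho>0$ with $\eta_0+\eta_1\le1-\rho$. For majority formulas, the following is Theorem 6.3 of [2].

**Theorem 5.1** *If $\tau$ is replaced by $\rho\tau$, then Theorems 3.4 and 4.3 hold under this noise, with their sample and time bounds multiplied by $1/\rho^2$.*

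**Proof:** In either encoding, the observed label $y$ satisfies $\mathbf E[y\mid x]=(1-\eta_0-\eta_1)f(x)+\beta$ for a constant $\beta$. Every $w\in W$ has mean zero, so
$$\mathbf E[yw]=(1-\eta_0-\eta_1)\,\mathbf E[fw].$$
Zeros and signs are therefore preserved, and an expectation of magnitude at least $2\tau$ retains magnitude at least $2\rho\tau$. Both proofs now apply with $\mathbf E[yw]$ in place of $\mathbf E[fw]$ and $\rho\tau$ in place of $\tau$. ∎

## 6 Summary

We have shown that the inputs of a gate can be recognized by the fact that each can be made irrelevant by the others. At the fixed-point distribution, every other set of disjoint subformulas of the same size fails this test by a measurable margin. A greedy merging algorithm therefore attains the bounds of Goldman, Kearns and Schapire for majority and NAND formulas, with or without misclassification noise.
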